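# The Capacity of the Shotgun Sequencing Channel with Adaptively Chosen Erasures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In shotgun sequencing, a long DNA sequence is observed through short fragments drawn from unknown random locations. Recent works have studied the capacity of this channel when every base of every fragment is erased independently with probability $\delta$. We ask what happens if the same fraction of bases must remain uncalled, but the sequencer chooses which ones, using only the calls it has already made. We consider binary cyclic inputs of length $n$, fragments of length $\bar L\log n$ with $\bar L>1$, coverage depth $c$, and error-free calls. We show that the capacity is the smaller of the erasure-free capacity and the root $\rho$ of
$$\rho+\frac{1}{\bar L-1}\ln\frac1{1-\rho}=c(1-\delta).$$
A strong converse holds, and the capacity is attained with polynomial-time encoding and decoding. The converse rests on showing that previews of slightly fewer than $\log n$ bases do not let the sequencer select fragments that beat the Lander–Waterman coverage. We also show that, among erasure patterns chosen without looking at the data, trimming all fragments equally is the worst.

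## I. Introduction

DNA is a candidate medium for archival storage, and the cost of retrieving data from it grows with the number of bases that the sequencer has to call. Long molecules are commonly read by *shotgun sequencing*, in which many copies of the molecule are broken up and a random sample of the fragments is read. The locations of the fragments are lost. Since the fragments overlap, some bases are called several times while others are never seen.

Lander and Waterman [1] computed the coverage of such a sample, and Motahari *et al.* [2] found the conditions under which a random sequence can be assembled from it. For stored data, capacities were first found for non-overlapping fragments, namely for the shuffling channel [3] and the torn-paper channel [4]. Their versions with bit-flip noise were recently settled by Liu and Raviv [5], and structured capacity-achieving torn-paper codes appear in [6], [7]. Overlapping fragments were treated by Ravi, Vahid and Shomorony [8]. For $K$ fragments of length $L=\bar L\log n$, with $\bar L>1$, they showed that the capacity is $1-e^{-c(1-1/\bar L)}$, where $c=KL/n$ is the coverage depth.

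Narayanan, Krishnan and Parekh [9] introduced the channel $\mathsf{SSE}(\delta)$, in which each base of each fragment is erased independently with probability $\delta$. Ali, Narayanan and Krishnan [10] gave a converse for it, using a genie that knows the locations of the fragments and merges them into islands. They observe that the fraction of input bits that are covered but remain erased in the islands is $e^{-c(1-\delta)}-e^{-c}$, which can be far below $\delta$. Many erasures thus fall, by chance, on bits that another fragment shows.

This suggests a question that does not seem to have been asked: *how much can be stored if the sequencer decides where the erasures fall?* The genie of [10] could direct them to the overlaps. A sequencer has to discover the overlaps, and it spends calls in doing so. Some control of this kind exists in practice. Nanopore devices can eject a molecule after reading its beginning [11], which has been used to even out coverage [12] and to access stored files selectively [13]. We know of no capacity result for adaptive reading of overlapping fragments. The converses in [5], [8], [10] do not apply, since the erasures now depend on the codeword and on the locations of all the fragments.

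The present work answers the question for all $c$, $\bar L$ and $\delta$, when the called bases are error-free. Erasures cost no rate up to an explicit threshold, and the capacity beyond it is the root of a one-variable equation. When fragments are plentiful, the least number of calls needed for a given rate is approached even by a sequencer that can only eject. As the rate tends to $1$, this saves a factor tending to $\bar L$ over reading whole fragments. For comparison, we also bound the capacity under erasure patterns that ignore the data. One of these bounds contradicts the achievable rate stated in [9]; see Remark 1.

The main new step in the converse is a Lander–Waterman bound for adaptively selected fragments (Claim 4). Its proof combines a martingale with Maurey's sampling method [14]. Two other steps extend earlier ideas to adaptive reading. Claims 1 and 2 approximate the law of a short observation by a member of a small fixed family, as is done for noisy prefixes in [5]. The count in Claim 3 is a form of the constrained-genie argument of [8]. In our code, each window of about $\log n$ bits selects a parity check whose value is the next bit. This combines the seeds of DNA Fountain [15] with the de Bruijn view of assembly [16]. Discarding data whose substrings have already been seen is also the principle of digital normalization [17].

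Section II gives the model and the results. Sections III and IV prove the converse and the achievability, and Section V concludes. The remaining proofs are in the appendices.

*Notation:* We write $\log$ and $\ln$ for the binary and natural logarithms, $[i:j]=\{i,\dots,j\}$, $[n]=[1:n]$ and $z^+=\max(z,0)$. Strings are underlined, and $\mathbb I_E$ is the indicator of $E$. The abbreviation w.h.p. means with probability tending to $1$ as $n\to\infty$.

## II. Preliminaries and Main Result

We sample fragments as in [8]–[10]. A uniform message $W$, taking at least $2^{nR}$ values, is encoded as $\underline x\in\{0,1\}^n$, whose indices are read modulo $n$. The starting positions $S_1,\dots,S_K$ are independent and uniform on $[n]$. Fragment $i$ is $\tilde{\underline y}_i=(x_{S_i},\dots,x_{S_i+L-1})$. We assume that $L/\log n\to\bar L>0$ and $KL/n\to c>0$. For $\delta\in[0,1)$, let
$$b\triangleq c(1-\delta),\qquad \lambda\triangleq c/\bar L=\lim_{n\to\infty}\frac{K\log n}{n}.$$

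**Definition 1.** A *call* names a pair $(i,j)\in[K]\times[L]$ not named before, and returns the $j$th bit of fragment $i$. A *calling rule* chooses each call, or stops, as a function of the earlier answers and an independent random seed. The *transcript* is the list of calls and answers. The *read* $\underline y_i\in\{0,1,\perp\}^L$ is fragment $i$ with its uncalled bits replaced by the erasure symbol $\perp$.

A rule may depend on the codebook. It may call bits in any order and return to a fragment at any time. The decoder sees the transcript and the seed, and outputs $\hat W$.

Fix a budget $B=(b+o(1))n$, for instance $B=\lfloor(1-\delta)KL\rfloor$. A rate $R$ is *achievable* if there are codes, decoders and rules making at most $B$ calls such that $\Pr(\hat W\ne W)\to0$. We denote the supremum of the achievable rates by $C_{\mathsf{ad}}(\delta)$.

**Definition 2.** A sequence of rules is *blind with erasure fraction $\delta$* if the calls depend on the seed alone, and their number divided by $n$ tends to $b$ in probability. Its capacity is the supremum of the rates achievable with these rules.

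The channel $\mathsf{SSE}(\delta)$ is the blind rule that calls each bit independently with probability $1-\delta$.

We will use the following elementary fact, proved in Appendix A.

**Lemma 1.** Let $\underline X$ be uniform on $\{0,1\}^n$, let $L\le n/2$ and $A\subseteq[L]$, and let $s\not\equiv s'\pmod n$. Then $\Pr(X_{s+j}=X_{s'+j}\text{ for all }j\in A)=2^{-|A|}$.

The capacity without erasures is known.

**Theorem 1** ([8, Theorem 1]). If every bit of every fragment is called, the capacity is $C_0\triangleq\big(1-e^{-c(1-1/\bar L)}\big)^+$.

Our main result is the following.

**Theorem 2.** If $\bar L\le1$, then $C_{\mathsf{ad}}(\delta)=0$. If $\bar L>1$, then
$$C_{\mathsf{ad}}(\delta)=\min\{C_0,\rho\},\tag{1}$$
where $\rho\in(0,1)$ is the unique solution of
$$\rho+\frac1{\bar L-1}\ln\frac1{1-\rho}=b.\tag{2}$$
At any rate above $C_{\mathsf{ad}}(\delta)$, the probability of correct decoding tends to $0$. Any smaller rate is achieved by a rule that erases only suffixes of fragments. The encoder, rule and decoder then run in polynomial time, given a table of $O(n\log^4n)$ bits that can be drawn at random.

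To interpret (1), suppose that $\mu n/\log n$ fragments are used. The first $\log n$ calls to a fragment act as an address, which leaves $(b-\mu)n$ calls to carry data. The remaining parts of these fragments cover a fraction $1-e^{-\mu(\bar L-1)}$ of the input. The two quantities balance at $\mu^*\triangleq b-\rho$, since (2) says that
$$b-\mu^*=\rho=1-e^{-\mu^*(\bar L-1)}.\tag{3}$$
The supply of fragments imposes $\mu\le\lambda$, which gives the term $C_0$.

**Corollary 1.** Let $\bar L>1$.

(a) We have $C_{\mathsf{ad}}(\delta)=C_0$ if and only if $\delta\le1-1/\bar L-C_0/c$.

(b) If the number of fragments is unrestricted, the infimum of the normalized budgets $b$ at which a rate $R\in(0,1)$ is achievable is
$$b^*(R)=R+\frac1{\bar L-1}\ln\frac1{1-R}.$$
The infimum is the same for rules that take the fragments one at a time, call each from left to right, and decide only when to eject it.

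Part (a) follows by substituting $C_0$ for $\rho$ in (2). Part (b) is proved in Appendix G. By Theorem 1, reading whole fragments requires $b=\frac{\bar L}{\bar L-1}\ln\frac1{1-R}$ instead. For general blind rules we have the following result, proved in Appendix H.

**Theorem 3.** The capacity $C$ of any blind rule with erasure fraction $\delta$ satisfies
$$1-e^{-(b-\lambda)^+}\le C\le1-e^{-b}.\tag{4}$$
The lower bound is attained by trimming every fragment to length $\lfloor(1-\delta)L\rfloor$. For independent erasures, we also have
$$C_{\mathsf{SSE}(\delta)}\le(b-\lambda)^+.\tag{5}$$

**Remark 1.** For $\bar L(1-\delta)>1$, Theorem 1 of [9], restated in [10], asserts that $\mathsf{SSE}(\delta)$ supports every rate below
$$1-e^{-c(1-\delta)}-(1-\delta)\Big(e^{-c\left(1-\frac1{\bar L(1-\delta)}\right)}-e^{-c}\Big).$$
At $\bar L=1.75$, $c=1$ and $\delta=0.3$, this is about $0.178$, whereas (5) gives about $0.129$. The assertion therefore cannot hold in the stated generality. The step that appears to fail is Lemma 4 in the arXiv version of [9], where the reads compatible with a given string are counted as though they contained no erasures.

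Table I compares these quantities. In its second row, independent erasures destroy the capacity, while chosen erasures preserve most of it. In its third row, half of all bases are skipped with no loss of rate.

**Table I.** Capacities and bounds, rounded to three decimals.

| $\bar L$ | $c$ | $\delta$ | Blind trimming | Upper bound on $C_{\mathsf{SSE}(\delta)}$ from (4), (5) | $C_{\mathsf{ad}}(\delta)$ | $C_0$ |
|---|---|---|---|---|---|---|
| 1.75 | 1 | 0.3 | 0.121 | 0.129 | 0.274 | 0.349 |
| 1.75 | 4 | 0.5 | 0 | 0 | 0.640 | 0.820 |
| 10 | 3 | 0.5 | 0.699 | 0.777 | 0.933 | 0.933 |
| 10 | 3 | 0.6 | 0.593 | 0.699 | 0.920 | 0.933 |

## III. Proof of Theorem 2: Converse

We assume $\bar L>1$ until the last paragraph of this section. The proof has three parts.

- The first $(1-o(1))\log n$ calls to each fragment carry no rate, however they are chosen. The rate is therefore bounded by the number of later calls.
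- The rate is also bounded by the coverage of the fragments that receive that many calls, with each fragment shortened by $(1-o(1))\log n$.
- This coverage is asymptotically no larger than that of equally many fragments selected at random.

The claims below need only $K=O(n)$. Their error terms are uniform over codes and deterministic rules. We may thus condition on the seed and take the rule to be deterministic. We also take it to be defined on every sequence of answers.

### A. Heads, tails and related properties

Let
$$\omega\triangleq2^{\sqrt{\log n}},\qquad\ell\triangleq\lfloor\log(n/\omega^5)\rfloor,\qquad a\triangleq L-\ell.$$
Then $\omega$ grows faster than every power of $\log n$, while $\ell/\log n\to1$ and $a/\ell\to\bar L-1$.

**Definition 3.** Let $k_i$ be the number of calls to fragment $i$. Its *head* $\underline h_i\in\{0,1,\perp\}^L$ records the earliest $\min(k_i,\ell)$ of these calls, wherever they lie in the fragment. Its *tail* is the set of $a$ input positions $[S_i+\ell:S_i+L-1]$, whether or not they were called. The fragment is *long* if $k_i\ge\ell$, and *short* otherwise. Let $N$ be the number of long fragments, and let $U\subseteq[n]$ be the union of their tails.

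The budget gives $N\le N_{\max}\triangleq\lfloor B/\ell\rfloor=O(n/\log n)$, and
$$\sum_i(k_i-\ell)^+\le B-N\ell.\tag{6}$$

A *pattern* is a string $\underline y\in\{0,1,\perp\}^L$. A binary word *agrees* with $\underline y$ if it matches every unerased symbol. Let $D_{\underline x}(\underline y)$ be the set of positions $s$ at which $(x_s,\dots,x_{s+L-1})$ agrees with $\underline y$, and let $P_{\underline x}(\underline y)\triangleq|D_{\underline x}(\underline y)|/n$.

Consider a complete or partial transcript $\tau$ of the rule, with reads $\underline y_1,\dots,\underline y_K$. It occurs exactly when $S_i\in D_{\underline x}(\underline y_i)$ for all $i$. Hence
$$\Pr(\tau\mid\underline x)=\prod_{i=1}^KP_{\underline x}(\underline y_i),\tag{7}$$
and given $\tau$ and $\underline x$, the positions $S_i$ are independent and uniform on these sets.

Let $Q_{\underline x}$ be the law of a word that is a random fragment of $\underline x$ with probability $1-1/\omega$, and is uniform on $\{0,1\}^L$ otherwise. We write $Q_{\underline x}(\underline y)$ for the probability that this word agrees with $\underline y$. Let $\kappa\triangleq(1+1/\omega)/(1-1/\omega)^2$, so that $\kappa^K=2^{o(n)}$. The next claim is proved in Appendix B.

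**Claim 1.** The set $\{0,1\}^n$ can be partitioned into $2^{o(n)}$ classes with the following property. If $\underline x$ and $\underline x'$ lie in the same class, then $P_{\underline x}(\underline y)\le\kappa\,Q_{\underline x'}(\underline y)$ for every pattern $\underline y$ with at most $\ell$ unerased symbols.

### B. Proving the upper bound in (1)

The three parts of the outline correspond to the following claims, proved in Appendices C, D and E.

**Claim 2.** For every $u\ge0$,
$$\Pr\Big(\hat W=W,\ \sum_i(k_i-\ell)^+\le u\Big)\le2^{u-nR+o(n)}.$$

**Claim 3.** For every $u\ge0$,
$$\Pr\big(\hat W=W,\ |U|\le u\big)\le2^{u-nR+o(n)}.$$

**Claim 4.** For every fixed $\eta>0$, uniformly over $\underline x$,
$$\Pr\big(|U|>n(1-e^{-Na/n})+\eta n\ \big|\ \underline x\big)\to0.$$

Let $R>\rho$ and $\eta=(R-\rho)/2$. If $N\ell\ge\mu^*n$, then (6) and (3) give $\sum_i(k_i-\ell)^+\le(\rho+o(1))n$. If $N\ell<\mu^*n$, then $Na/n\le\mu^*(\bar L-1)+o(1)$. In that case, outside the event in Claim 4, (3) gives $|U|\le(\rho+\eta+o(1))n$. Applying Claim 2 to the first case and Claim 3 to the second, we obtain
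$$\Pr(\hat W=W)\le2^{-2\eta n+o(n)}+2^{-\eta n+o(n)}+o(1)\to0.$$

Now let $R>C_0$ and $\eta=(R-C_0)/2$. Since $N\le K$ and $Ka/n\to c(1-1/\bar L)$, Claim 4 gives $|U|\le(C_0+\eta+o(1))n$ w.h.p. Claim 3 again yields $\Pr(\hat W=W)\to0$.

Finally, let $\bar L\le1$. Any rule can be run on fragments of normalized length $\bar L'>1$, with the same $K$ and $B$, by ignoring the extra bits. By the previous paragraph, the probability of correct decoding vanishes at rates above $1-e^{-\lambda(\bar L'-1)}$. Letting $\bar L'\downarrow1$ completes the converse. ∎

## IV. Proof of Theorem 2: Achievability

Let $\bar L>1$ and $0<R<\min\{C_0,\rho\}$. Choose $\mu<\min\{\lambda,\mu^*\}$ and $R_1$ such that
$$R<R_1<\phi\triangleq1-e^{-\mu(\bar L-1)}.$$
By (3), we have $\mu+\phi<b$. Let $m\triangleq\lceil\log n+3\log\log n\rceil$.

### A. The code

We first encode the message with a Reed–Solomon code over $\mathbb F_{2^m}$ of dimension $\lceil Rn/m\rceil$ and length $J=\lfloor R_1n/m\rfloor$. This code corrects a fixed positive fraction of symbol errors in polynomial time. We regard its symbols as vectors $\underline z_1,\dots,\underline z_J\in\mathbb F_2^m$.

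For each $\underline u\in\{0,1\}^m$, the table holds an index $j(\underline u)\in[J]$, a vector $\underline v(\underline u)\in\mathbb F_2^m$ and a bit $d(\underline u)$. It also holds bits $r_1,\dots,r_n$. All entries are independent and uniform, and they occupy $O(n\log^4n)$ bits.

The codeword is generated from left to right. For $t\le m$, set $x_t=r_t$. For $t>m$, let $\underline u_t=(x_{t-m},\dots,x_{t-1})$ be the *context* of $t$. If this context has appeared at an earlier step, set $x_t=r_t$. Otherwise set
$$x_t=\langle\underline v(\underline u_t),\underline z_{j(\underline u_t)}\rangle+d(\underline u_t)\pmod2.\tag{8}$$

Fix the message and the maps $j(\cdot)$ and $\underline v(\cdot)$. Every step then uses a uniform bit that no earlier step has used. Thus the codeword $\underline X$ is uniform on $\{0,1\}^n$ and independent of these two maps.

Call a position *repeated* if the cyclic window of length $m$ starting there also occurs at another position. Let $\Delta$ be the number of repeated positions. By Lemma 1, $\mathbb E[\Delta]\le n^22^{-m}\le n/\log^3n$, so
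$$\Delta\le n/\log^2n\quad\text{w.h.p.}\tag{9}$$

The decoder receives a list of pairs $(\underline u,\beta)\in\{0,1\}^m\times\{0,1\}$. It turns each pair into the equation $\langle\underline v(\underline u),\underline z_{j(\underline u)}\rangle=\beta+d(\underline u)$. It solves for each $\underline z_j$ by Gaussian elimination, using $\underline0$ if there is no unique solution, and then runs the Reed–Solomon decoder. The reads are never assembled.

A pair is *good* if it equals $(\underline u_t,X_t)$ for some $t\in[m+1:n]$ such that $t-m$ is not repeated. By (8), a good pair gives a true equation. The following claim is proved in Appendix F.

**Claim 5.** Let $R<R_1<\phi$, and let the list be a function of $\underline X$ and the starting positions. Suppose that w.h.p. it contains at least $(\phi-o(1))n$ distinct good pairs, and only $o(n/\log n)$ pairs that are not good. Then the error probability, averaged over the table, tends to $0$.

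### B. The calling rule

The rule uses the first $K'=\lfloor\mu n/\log n\rfloor\le K$ fragments, and halts if it reaches the budget.

1. Call the first $m$ bits of each of these fragments. We refer to the resulting words as *prefixes*.
2. Among fragments with equal prefixes, keep one and stop the others.
3. Extend each kept fragment one bit at a time. After each such call, stop the fragment if it is exhausted or if its last $m$ called bits equal some prefix.

Each call in step 3 gives the decoder a pair, consisting of the preceding $m$ bits and the called bit.

Let $V=\bigcup_{i\le K'}[S_i+m:S_i+L-1]$. Then
$$\mathbb E|V|=n\Big(1-\big(1-\tfrac{L-m}n\big)^{K'}\Big)=(\phi+o(1))n.$$
Changing one starting position changes $|V|$ by at most $L$. The Efron–Stein inequality gives $\operatorname{Var}|V|\le K'L^2=o(n^2)$, so $|V|=(\phi+o(1))n$ w.h.p.

For each distinct starting position $s$ among these fragments, let $G_s$ be the cyclic distance to the next one. The arcs
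$$V_s=\big[s+m:s+m+\min(G_s,L-m)-1\big]$$
partition $V$. At most one fragment starting at $s$ is kept. After $G_s$ extensions, its last $m$ bits would be the prefix of a fragment starting at $s+G_s$, so its calls in step 3 lie within $V_s$. These calls therefore fall on distinct input positions. The total number of calls is at most
$$K'm+|V|=(\mu+\phi+o(1))n<B\quad\text{w.h.p.}$$

If no position in $[s:s+L-1]$ is repeated, then a fragment starting at $s$ is kept and is not stopped early, so all of $V_s$ is called. One repeated position affects only arcs lying within an interval of $2L$ positions. Hence step 3 makes at least $|V|-2L\Delta$ calls, and at most $m+\Delta$ of them give pairs that are not good. By (9), Claim 5 applies. Markov's inequality then shows that all but a vanishing fraction of tables give vanishing error probability. ∎

## V. Conclusion

We have determined the capacity of shotgun sequencing when the sequencer chooses its erasures and its calls are error-free. Trimming is the worst blind way of erasing a given fraction of bases, whereas adaptive trimming is optimal among all calling rules. With a limited supply of fragments, our optimal rule calls all prefixes before extending any of them. The capacity of one-at-a-time ejection in that regime is left open, as is adaptive calling in the presence of sequencing errors.

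## Appendix A: Proof of Lemma 1

It suffices to show that the forms $X_{s+j}+X_{s'+j}$, $j\in A$, are linearly independent over $\mathbb F_2$. A dependence gives a nonempty $A'\subseteq A$ with $s+A'=s'+A'$ in $\mathbb Z_n$. Then $A'$ contains a coset of a nontrivial subgroup of $\mathbb Z_n$. No such coset fits in an arc of at most $n/2$ positions. ∎

## Appendix B: Proof of Claim 1

Let $\theta=\omega^4/n$ and $M=\lceil n/\omega\rceil$. Draw $M$ independent fragments of $\underline x$, and let $\hat P(\underline y)$ be the fraction of them that agree with $\underline y$. By Bernstein's inequality, the bound
$$|\hat P(\underline y)-P_{\underline x}(\underline y)|\le\big(P_{\underline x}(\underline y)+\theta\big)/\omega\tag{10}$$
fails with probability at most
$$2\exp\Big(-\frac{M(P_{\underline x}(\underline y)+\theta)}{3\omega^2}\Big)\le2e^{-\omega/3}.$$
There are only $3^L=n^{O(1)}$ patterns. So for large $n$, every $\underline x$ has a list of $M$ words satisfying (10) for all patterns. Assign one such list to each $\underline x$, and let the classes consist of inputs with the same list. There are at most $2^{LM}=2^{o(n)}$ classes.

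If $\underline x$ and $\underline x'$ share a list, then (10) gives
$$(1-1/\omega)P_{\underline x}(\underline y)\le(1+1/\omega)P_{\underline x'}(\underline y)+2\theta/\omega.$$
If $\underline y$ has at most $\ell$ unerased symbols, then
$$Q_{\underline x'}(\underline y)\ge(1-1/\omega)P_{\underline x'}(\underline y)+2^{-\ell}/\omega\ge(1-1/\omega)P_{\underline x'}(\underline y)+\theta.$$
For $\omega\ge2$, these two inequalities imply $P_{\underline x}(\underline y)\le\kappa Q_{\underline x'}(\underline y)$. ∎

## Appendix C: Proof of Claim 2

Choose a representative $\underline x'$ of each class in Claim 1, and consider the following experiment. Draw $K$ independent words from $Q_{\underline x'}$ and run the rule. Answer the first $\ell$ calls to fragment $i$ from word $i$, and answer all later calls by fair coins. A transcript $\tau$ then has probability
$$\tilde Q_{\underline x'}(\tau)=\prod_iQ_{\underline x'}(\underline h_i)\,2^{-(k_i-\ell)^+}.$$

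Let $\mathcal T_u$ be the set of transcripts with $\sum_i(k_i-\ell)^+\le u$. For $\tau\in\mathcal T_u$ and $\underline x$ in the class of $\underline x'$, (7) and Claim 1 give
$$\Pr(\tau\mid\underline x)\le\prod_iP_{\underline x}(\underline h_i)\le\kappa^K2^u\tilde Q_{\underline x'}(\tau).$$
Let $\underline x(\tau)$ be the codeword of the message decoded from $\tau$. The probability in the claim is at most
$$2^{-nR}\sum_{\tau\in\mathcal T_u}\Pr(\tau\mid\underline x(\tau))\le2^{u-nR}\kappa^K\sum_{\underline x'}\sum_\tau\tilde Q_{\underline x'}(\tau)=2^{u-nR+o(n)},$$
where $\underline x'$ ranges over the representatives. The budget was not used in this proof. ∎

## Appendix D: Proof of Claim 3

Let $\mathcal M_u$ be the family of multisets of at most $N_{\max}$ words that can be cut from some input as fragments whose tails cover at most $u$ positions. We first show that
$$|\mathcal M_u|\le2^{u+o(n)}.\tag{11}$$

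Take such a set of fragments, sort their starting positions in $[n]$, and extend the input periodically to $\mathbb Z$. Split the sorted list into *runs* wherever consecutive starts differ by more than $a$. A run with first start $s$ and last start $s'$ spells the word on $[s:s'+L-1]$. This word consists of $\ell$ initial bits followed by a *body*, which occupies exactly the union of the tails of the run. Different bodies occupy disjoint intervals of $\mathbb Z$. Reduction modulo $n$ identifies fewer than $a$ pairs of their positions, so their total length is at most $u+a$.

List the runs in lexicographic order of their initial $\ell$ bits. The multiset is determined by the following data.

1. The number of runs beginning with each $\ell$-bit word. There are at most $(N_{\max}+1)^{2^\ell}=2^{o(n)}$ possibilities.
2. For each fragment in the resulting order, the distance to the next start in its run, or an end-of-run mark. There are at most $(a+3)^{N_{\max}}=2^{o(n)}$ possibilities.
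3. The concatenation of the bodies, whose length is fixed by item 2. There are at most $2^{u+a}$ possibilities.

This proves (11).

Next, extend the rule so that, after stopping, it calls all remaining bits of the long fragments. Let $\sigma$ be the extended transcript, and let $\mathcal Z(\sigma)$ be the multiset of long fragments in it. The event $|U|\le u$ implies $\mathcal Z(\sigma)\in\mathcal M_u$. By (7),
$$\Pr(\sigma\mid\underline x)=\prod_{i\text{ short}}P_{\underline x}(\underline y_i)\prod_{\underline w\in\mathcal Z(\sigma)}P_{\underline x}(\underline w).$$
Let $\bar Q_{\underline x}(\sigma)$ be the same product with $Q_{\underline x}$ in place of $P_{\underline x}$. This is a probability distribution on $\sigma$, obtained by running the extended rule on independent words drawn from $Q_{\underline x}$.

For each class $\mathcal V$ and each $\mathcal Z\in\mathcal M_u$, choose $\underline x^*(\mathcal V,\mathcal Z)\in\mathcal V$ to maximize $\prod_{\underline w\in\mathcal Z}P_{\underline x^*}(\underline w)$. Suppose that $\underline x\in\mathcal V$ and $\mathcal Z(\sigma)=\mathcal Z$. We bound the short factors by Claim 1, and the long factors by maximality together with $P_{\underline x^*}\le\kappa Q_{\underline x^*}$. This gives
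$$\Pr(\sigma\mid\underline x)\le\kappa^K\bar Q_{\underline x^*(\mathcal V,\mathcal Z)}(\sigma).$$
The decoded message is a function of $\sigma$. As in Appendix C, the probability in the claim is therefore at most
$$2^{-nR}\kappa^K\sum_{\mathcal V}\sum_{\mathcal Z\in\mathcal M_u}\sum_\sigma\bar Q_{\underline x^*(\mathcal V,\mathcal Z)}(\sigma)\le2^{u-nR+o(n)}.\qquad∎$$

## Appendix E: Proof of Claim 4

Fix $\underline x$. The estimates below depend only on $n$, $K$, $L$, $B$ and $\eta$.

*Step 1: A head rarely locates its fragment.* Call a long fragment $i$ *exceptional* if $|D_{\underline x}(\underline h_i)|<\omega^4$. Condition on all starting positions except $S_i$. If fragment $i$ becomes long, its head is determined by its first $\ell$ answers, so it has at most $2^\ell$ possible values. A value $\underline h$ occurs only if $S_i\in D_{\underline x}(\underline h)$. Hence fragment $i$ is exceptional with probability at most $2^\ell\omega^4/n\le1/\omega$. The tails of the exceptional fragments have expected total size at most $Ka/\omega=o(n)$, and so they cover $o(n)$ positions w.h.p.

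*Step 2: Revealing the other positions.* List the remaining $N'\le N$ long fragments in the order in which they receive their $\ell$th call. For the $r$th of them, let $T_r$ be its start, $I_r$ its tail, and $D_r$ the set $D_{\underline x}(\cdot)$ of its head.

Let $\mathcal F_{r-1}$ be generated by $T_1,\dots,T_{r-1}$ and the transcript up to and including the $\ell$th answer from this fragment. When $N'<r$, use the whole transcript and $T_1,\dots,T_{N'}$. These $\sigma$-fields increase with $r$, and both the event $\{N'\ge r\}$ and the set $D_r$ are $\mathcal F_{r-1}$-measurable. By the conditional independence noted after (7), $T_r$ is uniform on $D_r$ given $\mathcal F_{r-1}$.

For a set $D$ with $|D|\ge\omega^4$, let $p_D(t)$ be the probability that $t$ lies in the tail of a fragment whose start is uniform on $D$. Then
$$\sum_tp_D(t)=a,\qquad p_D(t)\le\frac a{\omega^4},\qquad\sum_tp_D(t)^2\le\frac{a^2}{\omega^4}.\tag{12}$$
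Put $p_r=p_{D_r}$ for $r\le N'$. For $N'<r\le N_{\max}$, put $p_r=0$ and $I_r=\emptyset$. Thus $\Pr(t\in I_r\mid\mathcal F_{r-1})=p_r(t)$. Let $\nu_r=p_1+\dots+p_r$ and $\nu=\nu_{N_{\max}}$.

*Step 3: A bound for one fixed function.* Fix $g:[n]\to[0,\infty)$. Say that $t$ is *hit* at step $r$ if $t\in I_r$ and $\nu_r(t)\le g(t)$. Define
$$\Psi_r(t)=\mathbb I_{\{t\text{ is not hit at steps }1,\dots,r\}}\;e^{-(g(t)-\nu_r(t))^+}\in[0,1],$$
and let $\Psi_r=\sum_t\Psi_r(t)$. If $\nu_r(t)\le g(t)$, then
$$\mathbb E[\Psi_r(t)\mid\mathcal F_{r-1}]=\Psi_{r-1}(t)(1-p_r(t))e^{p_r(t)}\ge\Psi_{r-1}(t)-p_r(t)^2.$$
Otherwise $t$ cannot be hit at step $r$, and $\Psi_r(t)\ge\Psi_{r-1}(t)$. By (12), the conditional mean of $\Psi_r-\Psi_{r-1}$ is at least $-a^2/\omega^4$.

In one step, hits decrease the sum by at most $a$, and the change in the exponents increases it by at most $\sum_tp_r(t)\le a$. Also, $N_{\max}a^2/\omega^4=o(n)$. The Azuma–Hoeffding inequality now shows that
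$$\#\{t:t\text{ is never hit}\}\ge\Psi_{N_{\max}}\ge\sum_te^{-g(t)}-\eta n-o(n),\tag{13}$$
except with probability at most
$$\exp\Big(-\frac{\eta^2n^2}{2N_{\max}a^2}\Big)=\exp\big(-\Omega(n/\log n)\big).$$

*Step 4: A small family of functions suffices.* We would like to take $g=\nu$, but $\nu$ depends on the entire run of the rule. Let $q=\lceil n/\omega^2\rceil$, and let $\mathcal G$ consist of all functions
$$g=\eta+\frac kq\sum_{j=1}^qp_{D^{(j)}},$$
where $k\in[N_{\max}]$ and each $D^{(j)}$ is one of the at most $3^L$ sets $D_{\underline x}(\underline y)$ of size at least $\omega^4$. This family is not random, and
$$\ln|\mathcal G|=O(n\log n/\omega^2)=o(n/\log n).$$
By a union bound, w.h.p. (13) holds for every $g\in\mathcal G$.

Fix an outcome for which it does. We may assume $N'\ge1$, since otherwise Step 1 suffices. Draw $r_1,\dots,r_q$ independently and uniformly from $[N']$, and let $\hat\nu=\frac{N'}q\sum_jp_{r_j}$. Over this auxiliary draw, $\hat\nu$ has mean $\nu$, and (12) gives
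$$\mathbb E\sum_t\big(\hat\nu(t)-\nu(t)\big)^2\le\frac{N'}q\sum_{r\le N'}\sum_tp_r(t)^2\le\frac{(N'a)^2}{q\,\omega^4}=O(n/\omega^2).$$
For some draw, the function $g=\eta+\hat\nu\in\mathcal G$ therefore satisfies $g(t)\ge\nu(t)$ at all but $o(n)$ positions. Its average over $t$ is exactly $\eta+N'a/n$.

A position with $g(t)\ge\nu(t)$ that is never hit lies in no $I_r$. By (13) and Jensen's inequality,
$$n-\Big|\bigcup_rI_r\Big|\ge ne^{-\eta-N'a/n}-\eta n-o(n)\ge ne^{-Na/n}-2\eta n-o(n).$$
Adding the exceptional tails and replacing $\eta$ by $\eta/3$ proves the claim. ∎

## Appendix F: Proof of Claim 5

Fix the message, and condition on a codeword and starting positions for which the list has the stated properties. The list is then fixed, while the entries $j(\underline u)$ and $\underline v(\underline u)$ remain independent and uniform. Choose $\gamma>0$ with $1+\gamma<\phi/R_1$, and consider one index $j\in[J]$.

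The probability that some pair which is not good is assigned to $j$ is at most $o(n/\log n)/J=o(1)$.

Distinct good pairs have distinct contexts. The number assigned to $j$ is thus binomial, with mean at least $(\phi/R_1-o(1))m$. By Chebyshev's inequality, it is at least $(1+\gamma)m$ w.h.p. Their coefficient vectors are independent and uniform. A union bound over nonzero vectors orthogonal to all of them shows that they fail to span $\mathbb F_2^m$ with probability at most $2^{-\gamma m}$.

So each $\underline z_j$ is recovered with probability $1-o(1)$. By Markov's inequality, w.h.p. only $o(J)$ symbols are wrong, and the Reed–Solomon decoder corrects them. ∎

## Appendix G: Proof of Corollary 1(b)

A rule touches at most $B$ fragments. Given the codeword, the fragments are independent and identically distributed, so we may number them in the order of their first call and assume $K\le B=O(n)$. The bound $R\le\rho$ of Section III then applies, and it is equivalent to $b\ge b^*(R)$.

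For the other direction, let $b>b^*(R)$. Choose $\mu>0$ and $\alpha\in(0,\bar L-1)$ with $R<1-e^{-\mu\alpha}<b-\mu$. For a small $\epsilon>0$, let
$$a'=\lfloor\alpha\log n\rfloor,\qquad f=\lfloor\epsilon\log n\rfloor,\qquad w=\lceil\sqrt{\log n}\rceil,\qquad J'=\Big\lfloor\frac n{a'+f+1}\Big\rfloor.$$
Encode the message with the code of Section IV-A at length $n'=J'a'$, with the corresponding $m=(1+o(1))\log n$. For small $\epsilon$, the rate of this code can be fixed below $1-e^{-\mu\alpha}$. Split these *data bits* into $J'$ blocks of length $a'$, put the marker $0^f1$ before each block, and pad with ones to length $n$.

The rule takes $K'=\lfloor\frac{\alpha+\epsilon}\epsilon\cdot\frac{\mu n}{\log n}\rfloor$ fragments in turn, and reads each from the left as follows, stopping if it runs out.

1. Eject the fragment unless its first $w$ bits are zero.
2. Read up to the first $1$, and treat it as the end of a marker. This determines which later bits are treated as data.
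3. Read on through $m$ data bits. Eject if an earlier fragment gave the same $m$ bits at this step.
4. Read on through $a'$ more data bits, pass the resulting $a'$ pairs to the decoder, and eject.

Call a fragment *stray* if it meets the padding, wraps around, or begins with $w$ data bits that are all zero. The data bits are uniform, so the expected number of strays is at most $K'2^{-w}+O(1)$. W.h.p. they account for $o(n/\log n)$ calls and pairs.

Any other fragment that passes step 1 starts in a marker or fewer than $w$ positions before one, so it finds the true end of that marker. It uses at most $(1+O(\epsilon))\log n$ calls in steps 1–3, and at most $(\alpha+O(\epsilon))\log n$ calls in step 4. These fit within $L$ when $\epsilon$ is small.

Apart from $O(1)$ markers near the ends, each marker is reached in this way from between $f-w$ and $f+w$ starting positions. Hence w.h.p. $(\mu+o(1))n/\log n$ such fragments pass step 1, and they reach $(\phi+o(1))J'$ distinct markers, where $\phi=1-e^{-\mu(\alpha+\epsilon)}$. Here concentration holds because, given the codeword, both counts have variance at most $K'$.

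For each marker reached, at most one such fragment performs step 4. Exactly one does, unless the $m$ data bits after the marker form a repeated window or were given earlier by a stray. By (9), these exceptions concern $o(J')$ markers. Different markers yield pairs at disjoint data positions. The decoder thus receives $(\phi-o(1))n'$ distinct good pairs and $o(n/\log n)$ pairs that are not good, so Claim 5 applies at length $n'$.

W.h.p. the number of calls is at most $K'w+(\mu+\phi+O(\epsilon))n$. Since $K'w=o(n)$, this is within the budget for small $\epsilon$ and large $n$. ∎

## Appendix H: Proof of Theorem 3

Let $A_i\subseteq[L]$ be the set of bits called in fragment $i$.

*Upper bounds.* Give the starting positions to the decoder. The transcript is then determined by the seed and the input bits that were called at least once. The expected number of these bits is
$$n\Big(1-\mathbb E\prod_i\big(1-|A_i|/n\big)\Big)=(1-e^{-b}+o(1))n.$$
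Fano's inequality gives the upper bound in (4).

For (5), the case $\bar L\le1$ follows from Theorem 1. If $\bar L>1$, then
$$\sum_i(k_i-\ell)^+\le K\big((1-\delta)L-\ell\big)^++\sum_i|k_i-(1-\delta)L|.$$
The first term is $((b-\lambda)^++o(1))n$. For independent erasures, the second has mean at most $K\sqrt L=o(n)$. Claim 2 now gives (5).

*Lower bound.* Assume $b>\lambda$, and let $R<\phi\triangleq1-e^{-(b-\lambda)}$. Draw the codewords independently and uniformly. Condition on a seed with $\sum_i|A_i|\ge(b-o(1))n$, which holds w.h.p.

With $m$ as in Section IV, let $A_i'$ be $A_i$ with its $\min(m,|A_i|)$ smallest elements removed, and let $V=\bigcup_i(S_i-1+A_i')$. A given position lies outside $V$ with probability
$$\prod_i\big(1-|A_i'|/n\big)\le e^{-(b-\lambda)+o(1)}.$$
Since $\operatorname{Var}|V|\le KL^2$, w.h.p. $|V|\ge(\phi-o(1))n$.

The decoder scores each codeword $\underline x'$ as follows. For $t\in[L:n]$, it looks for the lexicographically first pair $(i,j)$ with $j\in A_i'$ such that
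$$y_{i,j'}=x'_{t-j+j'}\quad\text{for all }j'\in A_i\text{ with }j'<j.$$
If there is one, it predicts that $x'_t=y_{i,j}$. For a fixed $\eta\in(0,1/2)$, the score is the product of a factor $2(1-\eta)$ for each correct prediction and a factor $2\eta$ for each wrong one. The decoder outputs a codeword of largest score.

Given the reads, the prediction at $t$ depends only on $x'_1,\dots,x'_{t-1}$. The score of a codeword that was not sent therefore has mean $1$.

For the codeword that was sent, a prediction is made at every $t\in V\cap[L:n]$. A wrong prediction requires that the leftmost $m$ called bits of some read $i$ match this codeword when the read is placed at some $s\ne S_i$. By Lemma 1, each pair $(i,s)$ does so with probability $2^{-m}$, and it accounts for at most $L$ positions $t$. The expected number of wrong predictions is thus at most $KnL2^{-m}=o(n)$. So w.h.p. the logarithm of the true score is at least $n\phi\log(2(1-\eta))-o(n)$.

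Choose $\eta$ such that $\phi\log(2(1-\eta))>R$. Markov's inequality and a union bound over the other codewords show that the error probability vanishes.

Finally, trimming to length $\lfloor(1-\delta)L\rfloor$ gives the erasure-free channel with coverage depth $b$ and normalized length $(1-\delta)\bar L$. By Theorem 1, its capacity is $1-e^{-(b-\lambda)^+}$. ∎
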